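\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ms}{\mathcal M_\star}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{\bf The Exact Signal Boundary for Nonparametric Independence Screening
in Ultra-High Dimensional Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Feng and Song (2011) proved that marginal nonparametric regressions retain every active
variable of a sparse additive model when the marginal signals are strong enough. We determine how
strong they must be, including the constant. The setting is theirs: H\"older marginal regression
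functions of any order $d>1/2$, dependent random covariates whose densities are only bounded above
and below, and heteroscedastic errors with exponential tails. For every $\nu$ with
$\log n\le\nu=o(n)$, we identify the boundary $\rho_n^2$ for reducing the number of variables by the
factor $\exp(-\nu)$. Above $(1+\epsilon)\rho_n^2$, a prequential version of nonparametric
independence screening has the sure screening property. It runs in nearly linear time and needs no
knowledge of the smoothness, the design or the error law. At $(1-\epsilon)\rho_n^2$, every procedure
fails in some model with probability tending to one. The boundary has three regimes, and in the
middle one it is governed by the capacity of a Gaussian channel with H\"older inputs. Rapidly
oscillating designs can be strictly harder than every fixed design.
\end{abstract}

\section{Introduction}

In many regression problems the number $p$ of covariates is exponentially large in a power of the
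sample size $n$, although few covariates affect the response. A common first step is to examine the
covariates one at a time and discard most of them. A variable lost at this step is not seen by the
methods applied afterwards. It is therefore important to know the weakest signal that can survive a
given reduction of the dimension.

Fan and Lv (2008) introduced this strategy for linear models, and Fan and Song (2010) extended it to
generalized linear models. For additive models, Fan, Feng and Song (2011) proposed nonparametric
independence screening (NIS), which ranks the covariates by spline estimates of $f_j=E(Y|X_j)$.
Suppose that the $f_j$ have H\"older smoothness $d>1/2$ and that $Ef_j^2\ge\rho^2$ for the active
variables. With the best number of basis functions, their Theorems 1 and 2 give sure screening with a
controlled model size when
\[
\rho^2\gg(\log p/n)^{2d/(4d+5)}.
\]
Related procedures are due to Fan, Ma and Dai (2014) and Chang, Tang and Wu (2016). Han (2019)
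sharpened the probability bounds. In the most favorable case, that of bounded scores, those bounds
lead to the requirement $\rho^2\gg(\log p/n)^{d/(d+1)}$. These are sufficient conditions.

More is known in the Gaussian white noise model. There the critical order for Sobolev classes is
$(\sqrt{\log p}/n)^{4d/(4d+1)}+\log p/n$, with an elbow at $\log p\asymp n^{1/(2d+1)}$; see Ingster
and Lepski (2003) and Kotekal and Gao (2023) for detection, and Comminges and Dalalyan (2012) for
selection when $d=1$. The results closest to ours are those of Ingster and Stepanova (2014) and
Butucea and Stepanova (2017). Building on Ermakov (1990), they found exact selection constants in
white noise for Sobolev ellipsoids of known smoothness, when $\log p=o(n^{1/(2d+1)})$. Their
arguments use the coordinatewise structure of an ellipsoid, which a H\"older class lacks. The exact
H\"older constants of Lepski and Tsybakov (2000) concern separation in the supremum norm or at a
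point.

In this paper we obtain the exact boundary in the regression model of Fan, Feng and Song (2011). The
result holds below, at and above the elbow, and for each design density separately. A single
procedure attains it for all smoothness classes. The procedure keeps the ranking by marginal residual
sums of squares, but forecasts each response from observations with smaller values of the covariate.
Such a fit cannot profit from overfitting. Its false selection probability is controlled by a
martingale with no loss in the exponent, and its power becomes a filtering problem whose value
matches the information bound.

Several ideas are borrowed. Scoring a model by sequential forecasts is the prequential principle of
Dawid (1984) and Rissanen (1986). The duality between optimal betting statistics and least favorable
mixtures is developed by Gr\"unwald, de Heide and Koolen (2024). The link between filtering and
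information is a theorem of Duncan (1970). Lower bounds from independent local perturbations are
classical (Ingster and Suslina, 2003).

Section 2 describes the procedure. Its screening properties and their optimality are stated in
Section 3, and the boundary is evaluated in Section 4. Section 5 is a discussion, and Section 6
contains the proofs.

\section{Prequential independence screening}

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)$, where
$\mathbf X\in[0,1]^p$ and
\[
Y=\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad E(\varepsilon|\mathbf X)=0,\qquad Em_j(X_j)=0.
\]
The law may change with $n$. Put $\Ms=\{j:Em_j^2(X_j)>0\}$, $s_n=|\Ms|$, $f_j=E(Y|X_j)$ and
$\|f_j\|^2=Ef_j^2(X_j)$.

The procedure has one input $\nu=\nu_n$, the logarithm of the desired reduction factor. Throughout,
$\log n\le\nu=o(n)$. Let $\eta=1/\log(n/\nu)$, and let $\bar D$ be the largest power of two not
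exceeding $\eta^3n/\nu$. The $\bar D$ equal subintervals of $[0,1]$ are called \emph{bins}.

A \emph{predictor} consists of a power of two $M$ and functions $u_i(z_1,\dots,z_{i-1})$,
$1\le i\le M$, each obtained from affine functions by finitely many maxima and minima. Such functions
are Lipschitz and form a vector space. A \emph{rule} consists of a power of two $M_0$ and a finite
table that assigns predictors with rational coefficients to vectors in $\mathbb Z^{M_0}$. Vectors
outside the table receive the zero predictor with $M=1$. There are countably many rules, and we list
them once and for all in order of description length.

A \emph{candidate} consists of one of the first $\lfloor\log n\rfloor$ rules, a power of two $D$, and
a shrinkage factor $\tau=\exp(-k/\log n)$ with an integer $0\le k\le\log^2n$. We require
$DM_0\le\bar D$, and $DM\le\bar D$ for every predictor in the table. Given a candidate and a
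covariate $X_j$, cut $[0,1]$ into $D$ equal \emph{blocks} and proceed as follows.
\begin{itemize}
\item[Step 1:] In each block, count the observations $X_{ij}$ in $M_0$ equal parts. Multiply the
counts by $M_0^2D/n$, round down, and look up the resulting vector in the table. This gives a
predictor $u$ for the block.
\item[Step 2:] Cut the block into the $M$ equal \emph{cells} of that predictor. Let $N_i$ and
$\bar Y_i$ be the count and the mean response in cell $i$, with empty means set to zero. On cell $i$,
let $\hat f_j$ take the value
\[
\hat f_{(i)}=\tau\sqrt{D/n}\;u_i\bigl(\sqrt{n/D}\,\bar Y_1,\dots,\sqrt{n/D}\,\bar Y_{i-1}\bigr),
\]
clipped to $[-\sqrt\eta,\sqrt\eta]$.
\item[Step 3:] Compute the marginal utility
\begin{equation}\label{U}
U_j=\frac12\sum_{l=1}^n\bigl[Y_l^2-\{Y_l-\hat f_j(X_{lj})\}^2\bigr]
=\sum_{\text{cells}}N_i\bigl(\hat f_{(i)}\bar Y_i-\hat f_{(i)}^2/2\bigr).
\end{equation}
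\end{itemize}

Gross effects on the mean or the variance are treated separately. Let $V=\min(Y^2,1/\eta)$, and let
$\hat\sigma^2$ be its sample mean. We \emph{flag} $X_j$ if in some bin the mean of $Y$ exceeds $\eta$
in absolute value, or the mean of $V$ differs from $\hat\sigma^2$ by more than $\eta$. The selected
set is
\[
\Mh_\nu=\Bigl\{j:\ \max_{\text{candidates}}U_j\ge\hat\sigma^2\nu,\ \text{or $X_j$ is flagged}\Bigr\}.
\]
There are $O(\log^4n)$ candidates, so the cost is $np(\log n)^{O(1)}$ arithmetic operations.

\section{Sure Screening Properties}

\subsection{Preliminaries}

Fix an integer $r\ge0$, $\alpha\in(0,1]$ and $K>0$, with $d=r+\alpha>1/2$. Let $\mathcal F$ be the
class of functions on $[0,1]$ with $|f^{(r)}(x)-f^{(r)}(y)|\le K|x-y|^\alpha$. We use the following
conditions.
\begin{itemize}
\item[A.] $f_j\in\mathcal F$ for all $j\in\Ms$.
\item[B.] Each $X_j$ has a density $g_j$ with $0<K_1\le g_j\le K_2<\infty$ on $[0,1]$.
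\item[C.] $E\{\exp(|Y|/B_1)|X_j\}\le2$ for a constant $B_1$ and all $j$, and
$\var(Y)\to\sigma^2>0$.
\end{itemize}
Apart from the nondegenerate limit of $\var(Y)$, these follow from Conditions A, B, D and E of Fan,
Feng and Song (2011). No continuity of the densities or of the conditional variances is assumed.

For a density $g$ and $f\in\mathcal F$, let $Q_f$ be the law of the process
\[
dZ=\sqrt n\,\sigma^{-1}fg\,dx+\sqrt g\,dW\qquad\text{on }[0,1],
\]
where $W$ is a Brownian motion. With $\KL$ denoting the Kullback--Leibler divergence, define
\begin{equation}\label{rho}
\rho_n^2(\nu,g)=\sup\Bigl\{E_\pi\!\int f^2g:\ \KL\Bigl(\int Q_f\,d\pi(f),\,Q_0\Bigr)\le\nu\Bigr\},
\end{equation}
where $\pi$ ranges over the priors on $\mathcal F$ with a finite second moment. Put
\[
A_n=(nK^2/\sigma^2)^{1/(2d+1)},\qquad q=(4d+1)/(2d+1).
\]

\begin{lemma}\label{order}
Uniformly over densities satisfying Condition B,
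\[
\rho_n^2(\nu,g)\asymp(\sqrt\nu/n)^{4d/(4d+1)}+\nu/n.
\]
Moreover $\rho_n^2(\nu,g)\ge2\sigma^2\nu/n$, with asymptotic equality if $\nu/A_n\to\infty$, and
$\rho_n^2(c\nu,g)\le c\rho_n^2(\nu,g)$ for $c\ge1$.
\end{lemma}

\subsection{Sure screening}

The signal condition is the following.
\begin{itemize}
\item[D.] For some $\epsilon>0$, $\|f_j\|^2\ge(1+\epsilon)\rho_n^2(\nu,g_j)$ for all $j\in\Ms$.
\end{itemize}

\begin{theorem}\label{sure}
Under Conditions A--D, there is $c>0$ such that, for all large $n$,
\[
P(\Ms\subset\Mh_\nu)\ge1-s_n\exp(-c\nu).
\]
\end{theorem}

The procedure does not use $d$ or $K$, so the theorem applies with every pair for which Condition A
holds. By Lemma \ref{order}, a signal $\rho^2\to0$ permits
\[
\nu\asymp\min(n\rho^2,\ n^2\rho^{4+1/d}).
\]
We shall see that $\nu$ plays the role of $\log p$. For comparison, Fan, Feng and Song (2011) take
$\rho^2\asymp d_nn^{-2\kappa}$ with $d_n\gtrsim\rho^{-1/d}$ basis functions, and their exponent
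$n^{1-4\kappa}d_n^{-3}$ is $O(n\rho^{4+5/d})$. The best exponent $n^{1-2\kappa}d_n^{-1}$ in Theorem
3.3.1 of Han (2019) is $O(n\rho^{2+2/d})$. For $d=2$ and $\log p=n^{1/10}$, these two results need
$\rho^2\gg n^{-18/65}$ and $\rho^2\gg n^{-3/5}$, whereas the boundary has order $n^{-38/45}$.

\subsection{Controlling false selection rates}

Let $\Lambda_n$ be the least number such that
\[
\var\Bigl\{\sum_jh_j(X_j)\Bigr\}\le\Lambda_n\sum_j\var\{h_j(X_j)\}
\]
for all functions $h_j$ that are constant on bins. It is the analogue of
$d_n\lambda_{\max}(\boldsymbol\Sigma)$ in Fan, Feng and Song (2011), and it equals one for pairwise
independent covariates.

\begin{theorem}\label{size}
Assume Conditions B and C, and fix $\delta\in(0,1)$. There is a nonrandom set $\mathcal B$ of size
$O(\Lambda_nn/\nu)$, containing no covariate independent of $Y$, such that for large $n$
\[
P(j\in\Mh_\nu)\le\exp\{-(1-\delta)\nu\}\qquad\text{for all }j\notin\mathcal B.
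\]
Consequently, with probability at least $1-\exp(-\delta\nu)$,
\[
|\Mh_\nu|\le O(\Lambda_nn/\nu)+p\exp\{-(1-2\delta)\nu\}.
\]
\end{theorem}

\subsection{Optimality}

The constant in Condition D cannot be lowered, even by a procedure that uses all covariates jointly
and knows $g$, $\sigma$, $d$ and $K$.

\begin{theorem}\label{lower}
Let $X_1,\dots,X_p$ be independent with a density $g=g_n$ satisfying Condition B. Let
$\varepsilon\sim N(0,\sigma^2)$ be independent of them, and fix $\epsilon\in(0,1)$. For every sequence
of procedures $\Mh$ there are indices $j=j_n$ and functions $f=f_n\in\mathcal F$ with
\[
\int fg=0,\qquad\sup|f|\to0,\qquad\int f^2g\ge(1-\epsilon)\rho_n^2(\nu,g)\quad\text{for large }n,
\]
such that in the model $Y=f(X_j)+\varepsilon$,
\[
P\bigl\{\Ms\subset\Mh\ \text{and}\ |\Mh|\le p\exp(-\nu)\bigr\}\to0.
\]
\end{theorem}

These models satisfy Conditions A--C with $s_n=\Lambda_n=1$. Applying the three theorems with
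$\nu=(1\pm\epsilon/2)\log p$, together with the last part of Lemma \ref{order}, gives the following.

\begin{corollary}
Assume Conditions A--C and $\log n\ll\log p\ll n$, and let $s_n$ and $\Lambda_n$ grow at most
polynomially in $n$. Suppose that
\[
\|f_j\|^2\ge(1+\epsilon)\rho_n^2(\log p,g_j)\qquad\text{for all }j\in\Ms,
\]
and take $\nu=(1+\epsilon/2)\log p$. With probability tending to one, $\Mh_\nu$ contains $\Ms$ and
has size $O(\Lambda_nn/\log p)$. If each inactive covariate is independent of $Y$, then
$P(\Mh_\nu=\Ms)\to1$. If $1+\epsilon$ is replaced by $1-\epsilon$, no procedure that selects
$p^{o(1)}$ variables has the sure screening property in all such models.
\end{corollary}

\section{Evaluation of the Boundary}

We first rescale problem (\ref{rho}). Let $\cH_T$ be the class of functions on $[0,T]$ with
$|F^{(r)}(x)-F^{(r)}(y)|\le|x-y|^\alpha$. Let $\cW_T$ be the set of measurable weights
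$a:[0,T]\to[K_1,K_2]$, and write $\|F\|_a^2=\int F^2a$. All priors $\pi$ below have finite energy
$e(\pi)=E_\pi\|F\|_a^2$. For $t>0$, consider
\begin{equation}\label{channel}
dZ=\sqrt t\,Fa\,dx+\sqrt a\,dW,\qquad F\sim\pi\text{ independent of }W.
\end{equation}
Let $t^2\Delta_t(\pi)$ be the divergence of the law of $Z$ from its law when $F=0$. For $t=0$, put
\[
\Delta_0(\pi)=\tfrac14\|R_\pi\|^2,\qquad R_\pi(x,y)=E_\pi F(x)F(y),
\]
with the norm of $L_2(a\otimes a)$. Define
\[
\Gamma_t(\lambda;a)=\sup_{\pi\text{ on }\cH_T}\{\lambda e(\pi)-\Delta_t(\pi)\},\qquad
G_t(\lambda)=\lim_{T\to\infty}T^{-1}\Gamma_t(\lambda;\mathbf 1_{[0,T]}).
\]
We show in Section 6 that the limit exists and is finite when $\lambda\ge0$ and $\lambda t<1/2$. The
functions $G_t$ and the constant $\gamma_d=G_0(1)$ depend only on $d$. In terms of the mutual
information $I$,
\[
G_1(\lambda)=\lim_{T\to\infty}T^{-1}\sup_\pi\{I(F;Z)-(\tfrac12-\lambda)e(\pi)\}.
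\]
This is the capacity of the Gaussian channel with H\"older inputs, net of a price on power.

\begin{proposition}\label{eval}
Let $g_n$ satisfy Condition B and converge in $L_1$ to $g$. Put $J=\int_0^1g^{1/(2d+1)}$. Then
\[
\frac{n\rho_n^2(\nu,g_n)}{\sigma^2}\sim
\begin{cases}
\dfrac{4d+1}{2d}\Bigl(\dfrac{2d\,\gamma_dJA_n}{2d+1}\Bigr)^{1/q}\nu^{1-1/q},&\nu/A_n\to0,\\[3mm]
\displaystyle\inf_{0<\lambda<1/2}\frac{\nu+JA_nG_1(\lambda)}{\lambda},&\nu\asymp A_n,\\[3mm]
2\nu,&\nu/A_n\to\infty.
\end{cases}
\]
Here $0<\gamma_d<\infty$. If $d$ is an integer, then
\[
(8/\pi^2)^{1/(2d+1)}\bar\gamma_d\le\gamma_d\le\bar\gamma_d
=\frac{4d}{\pi(4d+1)}\Bigl\{\frac{\pi(2d+1)(4d+1)}{4d}\Bigr\}^{1/(2d+1)}.
\]
\end{proposition}

The upper value $\bar\gamma_d$ comes from the extremal spectrum of Ermakov (1990). For integer $d$,
the two bounds give the first line in closed form to within five percent.

Jensen's inequality gives $J\le1$, so the uniform density is the hardest fixed design. Condition B
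also allows densities that oscillate faster as $n$ grows. These can be harder still, which is why
Theorems \ref{sure} and \ref{lower} are stated in terms of (\ref{rho}).

\begin{proposition}\label{rough}
Let $d=1$ and $\nu=o(n^{1/3})$. If $K_1$ is small enough and $K_2$ is large enough, there are
densities $g_n$ satisfying Condition B such that
\[
\liminf_n\ \rho_n^2(\nu,g_n)/\rho_n^2(\nu,g)\ge1.07
\]
for every fixed $g$ satisfying Condition B.
\end{proposition}

\section{Discussion}

Theorems \ref{sure}--\ref{lower} determine the marginal signal needed for sure screening up to a
factor $1+o(1)$. They also show that adaptation to the smoothness costs nothing to this order.
Heteroscedasticity does not enter the boundary, because only $O(\Lambda_nn/\nu)$ covariates can have a
visible effect on the variance, and all of them can be kept.

The results have limits. They concern a modified statistic, and we make no claim that the original
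spline statistic attains the boundary. The constant $c$ in Theorem \ref{sure} is not optimized, so the
boundary is shown to be exact only when $\log s_n=o(\nu)$. Finally, the proofs give no useful bound on
the sample size at which a nearly optimal rule enters the list. A practical version would use a short
list of well chosen predictors, for which Theorem \ref{size} remains valid.

\section{Proofs}

The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line
to line. Besides Bernstein's inequality, we use three standard results.
\begin{itemize}
\item[(a)] The Donsker--Varadhan inequality: $E_Ph\le\KL(P,Q)+\log E_Q\exp(h)$.
\item[(b)] Mutual information is lower semicontinuous under weak convergence of the joint law.
\item[(c)] Duncan (1970): if $dZ=F\,dx+dW$, with $F$ independent of $W$ and $E\int F^2<\infty$, then
$I(F;Z)=\frac12E\int(F-\hat F)^2$, where $\hat F(x)=E\{F(x)|Z_y,\,y\le x\}$. The time change
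$x\mapsto\int_0^xa$ gives $I(F;Z)=\frac12E\|F-\hat F\|_a^2$ in (\ref{channel}) with $t=1$.
\end{itemize}

Give $\cW_T$ the metric $\sup_x|\int_0^x(a-a')|$. It is then compact, and convergence means weak
convergence of the measures $a\,dx$. Let $\cH_T^\circ$ be the set of $F\in\cH_T$ that vanish near $0$
and $T$ and satisfy
\[
|F^{(r)}(x)|\le\tfrac12\min(x,T-x)^\alpha.
\]
Concatenating members of $\cH_T^\circ$ and $\cH_{T'}^\circ$ gives a member of $\cH_{T+T'}^\circ$,
since $|F^{(r)}(x)|+|F^{(r)}(y)|\le|x-y|^\alpha$ for $x,y$ in different pieces. A prior is
\emph{symmetric} if it is invariant under $F\mapsto-F$. We record four facts.

\medskip
\noindent{\bf Fact 1.} The functional $\Delta_t$ is convex and invariant under $F\mapsto-F$. It is at
least the sum of its values on the pieces of a partition of $[0,T]$, with equality if the pieces of
$F$ are independent and symmetric. It does not increase when $F$ is multiplied by a nonrandom function
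$\chi$ with values in $[0,1]$. For $t>0$,
\begin{equation}\label{info}
t^2\Delta_t=te/2-I(F;Z).
\end{equation}
For $t=0$ these statements are immediate. For $t>0$ they are standard properties of divergence from a
product measure; multiplication by $\chi$ is realized by the randomization
$\chi\,dZ+\{(1-\chi^2)a\}^{1/2}dW'$.

It follows that any prior can be replaced by a finitely supported symmetric one, with an arbitrarily
small loss in $\lambda e-\Delta_t$. Indeed, approximate $F$ in mean square by a random function taking
finitely many of the values of $F$, use (b) and (\ref{info}) if $t>0$, and symmetrize.

\medskip
\noindent{\bf Fact 2.} Taylor expansion on an interval of length $h\le1$ and the equivalence of norms
on polynomials give
\begin{equation}\label{interp}
\|F^{(k)}\|_\infty\le C\bigl(h^{d-k}+h^{-k-1/2}\|F\|_{L_2}\bigr),\qquad F\in\cH_1,\ 0\le k\le r.
\end{equation}
Hence closed $L_2$ balls in $\cH_T$ are compact. Since $d>1/2$, every $F\in\cH_T$ satisfies
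\begin{equation}\label{equi}
|F(x)|\le C_T(1+\|F\|_a),\qquad|F(x)-F(y)|\le C_T(1+\|F\|_a)|x-y|^{1/2}.
\end{equation}
So, as $a'\to a$, the weighted mean of $F$ on a fixed interval changes by $o(1)(1+\|F\|_a)$, and its
squared norm changes by $o(1)(1+\|F\|_a^2)$, uniformly over $\cH_T$.

\medskip
\noindent{\bf Fact 3.} For $\lambda\ge0$ with $\lambda t<1/2$, and every integer $k\ge1$,
\begin{equation}\label{finite}
\lambda e(\pi)-\Delta_t(\pi)\le\frac{(r+1)k\lambda^2}{1-2\lambda t}
+\lambda K_2T(T/k)^{2d}\,\pi(F\ne0).
\end{equation}
To see this, let $\Pi$ be the projection in $L_2(a)$ onto piecewise polynomials of degree at most $r$
on $k$ equal pieces, a space of dimension $N=(r+1)k$. Then $\|F-\Pi F\|_a^2\le K_2T(T/k)^{2d}$. For
$t=0$,
\[
\lambda E\|\Pi F\|_a^2\le\lambda\sqrt N\|R_\pi\|\le\Delta_0+N\lambda^2.
\]
For $t>0$, let $\Xi$ be the sum of $(\int\varphi\,dZ)^2$ over an orthonormal basis of this space. Its
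mean is $N+tE\|\Pi F\|_a^2$, and it is $\chi^2_N$ when $F=0$. Apply (a) to $\lambda t(\Xi-N)$, and use
$-x-\frac12\log(1-2x)\le x^2/(1-2x)$.

Taking $k=\lceil T\rceil$ gives $0\le\Gamma_t(\lambda;a)\le C(1+T)$. By Fact 1, $\Gamma_t$ is
subadditive over partitions of the interval, so the limit $G_t$ exists. Both are convex and
nondecreasing in $\lambda$.

\medskip
\noindent{\bf Fact 4.} For $0<\ell\le T$ there is a finitely supported symmetric prior on
$\cH_T^\circ$ with
\[
e\ge c\ell^{2d}T,\qquad\Delta_t\le C\ell^{4d+1}T\qquad\text{for all }t\ge0\text{ and }a\in\cW_T.
\]
Indeed, cut $[0,T]$ into equal pieces of length $\ell'\in[\ell,2\ell]$. On each put
$\pm\ell'^d\varphi(\cdot/\ell')$ with independent signs, where $0\ne\varphi\in\cH_1^\circ$ is fixed.
For the uniform prior on $\{F,-F\}$, bounding the divergence by the logarithm of the second moment of
the likelihood ratio gives $t^2\Delta_t\le\log\cosh(t\|F\|_a^2)\le t^2\|F\|_a^4/2$. Also
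$\Delta_0=\|F\|_a^4/4$.

\bigskip
{\it Proof of Lemma \ref{order}.}
For $t>0$, put
\begin{equation}\label{scale}
S=A_nt^{-1/(2d+1)},\qquad f(x)=KS^{-d}F(Sx),\qquad a(y)=g(y/S).
\end{equation}
This maps $\mathcal F$ onto $\cH_S$. We have $n\sigma^{-2}\int f^2g=t\|F\|_a^2$ and $t^2S=A_nt^q$, and
the divergence in (\ref{rho}) is $t^2\Delta_t$. The constraint in (\ref{rho}) is convex and holds
strictly at the point mass at zero. Lagrange duality therefore gives
\begin{equation}\label{dual}
\frac{n\rho_n^2}{\sigma^2}=\inf_{\lambda>0}\phi(\lambda),\qquad
\phi(\lambda)=\frac{\nu+t^2\Gamma_t(\lambda;a)}{t\lambda}.
\end{equation}

If $\nu\le A_n$, take $t=(\nu/A_n)^{1/q}$, so that $t^2S=\nu$. Fact 3 with $\lambda=1/4$ and Fact 4
with small $\ell$ give $n\rho_n^2\asymp tS=\nu^{1-1/q}A_n^{1/q}$. If $\nu\ge A_n$, take $t=1$ to get
$n\rho_n^2/\sigma^2\le(\nu+C_\lambda A_n)/\lambda$ for each $\lambda<1/2$. A point mass at a constant
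function gives $n\rho_n^2/\sigma^2\ge2\nu$ in all cases. The last claim follows by mixing a prior with
the point mass at zero. $\Box$

\bigskip
The next three lemmas concern a single block.

\begin{lemma}\label{gram}
Let $\pi$ be a symmetric prior on a fixed finite symmetric set of functions. Let $H$ be their Gram
matrix in some semi-inner product, with $H$ in a bounded set. For $0<t\le2$, put
\[
L=\sum_k\pi_k\exp(\sqrt t\,\xi_k-tH_{kk}/2),\qquad\xi\sim N(0,H).
\]
Then $E(L\log^2L)\le Ct^2$. Moreover $t^{-2}E(L\log L)$ extends to a uniformly continuous function of
$(t,\pi,H)$, with value $\frac14\sum\pi_k\pi_lH_{kl}^2$ at $t=0$. For the inner product of $L_2(a)$,
this function equals $\Delta_t(\pi)$.
\end{lemma}

{\it Proof of Lemma \ref{gram}.}
The variable $L$ is the likelihood ratio of the Gaussian mixture, and continuity for $t>0$ follows by
dominated convergence. By symmetry, $L=\sum\pi_k\exp(-tH_{kk}/2)\cosh(\sqrt t\xi_k)$. Hence
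$E|L-1|^3=O(t^3)$ and
\[
E(L-1)^2=\sum\pi_k\pi_l\{\cosh(tH_{kl})-1\}.
\]
Now use $EL=1$ and, for $x>0$, the inequalities $x\log^2x\le(x-1)^2$ and
$|x\log x-(x-1)-(x-1)^2/2|\le|x-1|^3$. $\Box$

\bigskip
When $[0,T]$ is cut into $M$ equal cells, we write $a_i$ for the integral of $a$ over cell $i$ and
$\bar F_i$ for the $a$-weighted mean of $F$ there.

\begin{lemma}\label{pred}
Fix $T$, $a\in\cW_T$, $t_0\in\{0,1\}$, $\lambda\ge0$ with $\lambda t_0<1/2$, and $\delta>0$.
\begin{itemize}
\item[(i)] There are a predictor $u$ and $\zeta>0$ with the following property. Let $F\in\cH_T$,
$t,\tau>0$ and $z_i=\sqrt t\,\theta_i+\xi_i$, where the $\xi_i$ are independent and centered. Suppose
that
\[
|t-t_0|,\qquad|\tau/t-1|,\qquad|\hat a_i-a_i|,\qquad|\theta_i-\bar F_i|/(1+\|F\|_a)
\]
are at most $\zeta$, and that each $\xi_i$ can be coupled with a $N(0,1/a_i)$ variable within $L_2$
distance $\zeta$. Then
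\begin{equation}\label{gain}
t^{-2}E\sum_i\hat a_i\bigl\{\tau u_i(z)z_i-\tfrac12\tau^2u_i(z)^2\bigr\}
\ge(\lambda-\delta)\|F\|_a^2-\Gamma_{t_0}(\lambda;a)-\delta.
\end{equation}
For a prescribed $c_0>0$, $u$ can be chosen so that $z\mapsto u(c_0z)/c_0$ has rational coefficients.
\item[(ii)] The function $\Gamma$ is jointly continuous at $(t_0,\lambda,a)$.
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{pred}.}
We first prove (i) for $t_0=1$. In (\ref{channel}) with $t=1$, let $z_i$ be the increment of $Z$ over
cell $i$ divided by $a_i$, so that $z_i\sim N(\bar F_i,1/a_i)$. A predictor is then a predictable step
process on $[0,T]$, and predictors with different $M$ can be added by refining the cells. Put
\begin{align*}
\psi_u(F)&=\lambda\|F\|_a^2-E_F\sum_ia_i(u_iz_i-u_i^2/2)\\
&=\tfrac12E_F\|u-F\|_a^2-(\tfrac12-\lambda)\|F\|_a^2.
\end{align*}
This is continuous in $F$ and convex in $u$.

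Let $u^0$ be the predictor $u^0_1=0$, $u_i^0=z_{i-1}$ with $M$ cells. By (\ref{equi}),
\[
E_F\|u^0-F\|_a^2\le C_T(1+\|F\|_a^2)/M+CM.
\]
Fix a large $M$, and let $\mathcal U$ be the convex set of sums of $u^0$ and a bounded predictor with
any number of cells. Then $\psi_u(F)\le C_u-c\|F\|_a^2$ for every $u\in\mathcal U$.

By Fact 2, $\cH_T$ is locally compact. On its one-point compactification, set
$\psi_u(\infty)=-\infty$. Let $\mathcal C$ be the set of continuous real functions that dominate
$\psi_u$ for some $u\in\mathcal U$. It is convex and contains every function $\max(\psi_u,-b)$. Put
$v=\inf_{\varphi\in\mathcal C}\max\varphi$, which is nonnegative because $\psi_u(0)\ge0$. Separate
$\mathcal C$ from the open convex set $\{\varphi:\max\varphi<v\}$. By the Hahn--Banach and Riesz
theorems, there is a probability measure $\pi$ with $\int\varphi\,d\pi\ge v$ on $\mathcal C$. Letting
$b\to\infty$ gives
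\[
\int\psi_u\,d\pi\ge v\qquad\text{for all }u\in\mathcal U.
\]
In particular, $\pi$ is carried by $\cH_T$ and has finite energy.

Under this prior, bounded predictors are dense among the square integrable predictable processes.
Indeed, the predictable $\sigma$-field is generated by dyadic time intervals and earlier dyadic
increments of $Z$, and bounded piecewise affine functions are dense in $L_2$ of any law on
$\mathbb R^k$. Hence, by (c) and (\ref{info}),
\[
v\le\inf_{u\in\mathcal U}\int\psi_u\,d\pi=I(F;Z)-(\tfrac12-\lambda)e(\pi)
=\lambda e(\pi)-\Delta_1(\pi)\le\Gamma_1(\lambda;a).
\]
So some $u$ has $\sup_F\psi_u(F)\le\Gamma_1(\lambda;a)+\delta/2$.

Between two arguments $z$ and $z'$, the sum in (\ref{gain}) changes by at most
$C(1+|z|+|z'|)|z-z'|$. The perturbations allowed in (i) therefore change the left side by
$O(\zeta)(1+\|F\|_a^2)$. So does a change of size $\zeta$ in the coefficients of $u$. This proves (i)
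for $t_0=1$.

Now let $t_0=0$, and take a maximizing sequence $\pi_k$ for $\Gamma_0(\lambda;a)$. The value of
$(\pi_k+\pi_l)/2$ exceeds the average of the two values by $\|R_{\pi_k}-R_{\pi_l}\|^2/16$. Hence
$R_{\pi_k}$ converges to a kernel $R$, and $\lambda e(\pi_k)\to\Gamma_0+\|R\|^2/4$. Mixing $\pi_k$
with the point mass at $F$ gives, for $0<s<1$,
\[
(1-s)(\Gamma_0+\tfrac14\|R\|^2)+s\lambda\|F\|_a^2-\tfrac14\|(1-s)R+sF\otimes F\|^2\le\Gamma_0.
\]
Differentiating at $s=0$, we obtain
\[
\tfrac12\langle R,F\otimes F\rangle-\tfrac14\|R\|^2\ge\lambda\|F\|_a^2-\Gamma_0(\lambda;a)
\qquad\text{for all }F\in\cH_T.
\]
Approximate $R$ in $L_2(a\otimes a)$ by a symmetric kernel $w$ that is constant on products of dyadic
cells, vanishes on the diagonal squares, and has $w_{il}a_l$ rational for $l<i$. Take the linear
predictor $u_i(z)=\sum_{l<i}w_{il}a_lz_l$. By independence, the left side of (\ref{gain}) is
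\begin{align*}
&\frac\tau t\sum_i\hat a_iu_i(\theta)\theta_i
-\frac{\tau^2}{2t^2}\sum_i\hat a_i\{Eu_i(\xi)^2+tu_i(\theta)^2\}\\
&\qquad=\tfrac12\langle w,F\otimes F\rangle-\tfrac14\|w\|^2+O(\zeta)(1+\|F\|_a^2).
\end{align*}
Choosing first $w$ and then $\zeta$ proves (i).

For (ii), Fact 1 and Lemma \ref{gram} show that $\Gamma$ is a supremum of continuous functions, so it
is lower semicontinuous. For the other direction, apply (i) with $\lambda+3\delta$ in place of
$\lambda$. Use the observations (\ref{channel}) with $(t,a')$ near $(t_0,a)$, $t>0$, $\tau=t$ and
$\hat a_i=a'_i$. The hypotheses of (i) hold by Fact 2. The exponential of the sum in (\ref{gain}) has
mean one when $F=0$. Integrating (\ref{gain}) against a prior and using (a), we get
\[
\Gamma_t(\lambda+\delta;a')\le\Gamma_{t_0}(\lambda+3\delta;a)+2\delta.
\]
When $t_0=0$, this extends to $t=0$ by lower semicontinuity. Since $\Gamma$ is nondecreasing in
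$\lambda$ and $\Gamma_{t_0}(\cdot\,;a)$ is continuous, (ii) follows. $\Box$

\begin{lemma}\label{prior}
Fix $t_0\in\{0,1\}$, $\bar\lambda>0$ with $\bar\lambda t_0<1/2$, and $\delta>0$. For every
sufficiently large $T$ there is a finite symmetric set $\cA\subset\cH_T^\circ$ with the following
property. For all $a\in\cW_T$, all $\lambda\in[0,\bar\lambda]$ and all $t$ in a neighborhood of $t_0$,
some symmetric prior on $\cA$ satisfies
\[
\lambda e-\Delta_t\ge\Gamma_t(\lambda;a)-\delta T.
\]
\end{lemma}

{\it Proof of Lemma \ref{prior}.}
Fix $a$ and $\lambda$, and write $\Phi=\lambda e-\Delta_{t_0}$. All bounds below are uniform in $a$
and $\lambda$. Take $\pi$ with $\Phi(\pi)\ge\max(0,\Gamma_{t_0}-1)$. Applying Fact 3 with a multiplier
slightly larger than $\bar\lambda$ gives $e(\pi)\le CT$.

We first remove large paths. The event $\{\|F\|_a^2>T^{1+d}\}$ has probability $s\le CT^{-d}$. Let
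$\pi'$ be the law of $F$ set to zero on this event, and $\pi''$ the law of $F$ set to zero off it.

If $t_0=0$, then $\langle R_{\pi'},R_{\pi''}\rangle\ge0$, so $\Phi(\pi)\le\Phi(\pi')+\Phi(\pi'')$.
Inequality (\ref{finite}) with $k=\lceil T^{3/4}\rceil$ gives $\Phi(\pi'')=o(T)$.

If $t_0=1$, let $\pi_1$ and $\pi_0$ be the conditional laws on and off the event. A binary variable
carries at most $\log2$ of information, so
\[
\Delta_1(\pi)\ge(1-s)\Delta_1(\pi_0)+s\Delta_1(\pi_1)-\log2.
\]
By convexity, $\Delta_1(\pi')\le(1-s)\Delta_1(\pi_0)$. Thus
$\Phi(\pi)\le\Phi(\pi')+s\Gamma_1+\log2$. In both cases, $\Phi(\pi')\ge\Gamma_{t_0}-o(T)$.

Next we taper the paths. Fix a large integer $N$, and cut $[T/N,2T/N]$ into $N$ equal intervals. One
of them carries at most $e(\pi')/N$ of the energy. Choose such an interval in $[T-2T/N,T-T/N]$ as well,
and let $T'$ be the interval spanned by the two. Take a smooth $\chi:[0,1]\to[0,1]$ such that
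$\chi(\cdot/T)$ vanishes outside $T'$ and equals one between the two chosen intervals. At most $N^2$
functions $\chi$, none depending on $T$, are needed. Let $\tilde\pi$ be the law of
\[
\tilde F=(1-1/N)\chi(\cdot/T)F,\qquad F\sim\pi'.
\]
By Facts 1 and 3, restriction to $T'$ lowers $\Phi$ by at most $C(1+T/N)$. The multiplication then
does not raise $\Delta_{t_0}$, and it lowers the energy by at most $4e(\pi')/N$. Hence
\[
\Phi(\tilde\pi)\ge\Gamma_{t_0}-CT/N-o(T).
\]

We claim that $\tilde F\in\cH_T^\circ$ for large $T$. The function $F_T(y)=T^{-d}F(Ty)$ lies in
$\cH_1$ and has squared $L_2$ norm at most $T^{-d}/K_1$. By (\ref{interp}), it tends to zero uniformly
with its first $r$ derivatives, uniformly over the paths. By Leibniz's rule, $(\chi F_T)^{(r)}$ has
supremum $o(1)$ and H\"older constant at most $1+o(1)$. It vanishes outside $[1/N,1-1/N]$, and the
claim follows.

Choose $N$ and then $T$ large. By Fact 1, some finitely supported symmetric prior on $\cH_T^\circ$ has
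$\Phi\ge\Gamma_{t_0}-\delta T/2$. By Lemmas \ref{gram} and \ref{pred}(ii), it satisfies the required
inequality on a neighborhood of $(t_0,\lambda,a)$. Cover $[0,\bar\lambda]\times\cW_T$ by finitely many
such neighborhoods, and take the union of the supports. $\Box$

\bigskip
We now assemble the blocks. Let $g=g_n$ satisfy Condition B, and suppose that $\nu/A_n$ has a finite
limit. If the limit is positive, put $t_0=t_n'=1$. If it is zero, put $t_0=0$ and
$t_n'=(\nu/A_n)^{1/q}$.

A \emph{blocking of length $T$} is a subsequence, together with numbers $t\sim t'_n$, along which
$S=DT$ in (\ref{scale}) with $D$ a power of two. For any $T_0$, every subsequence contains a blocking
with $T\in[T_0,2T_0]$. Indeed, start from $t=t_n'$, choose $D$ with $S/D\in[T_0,2T_0)$, pass to a
subsequence on which $S/D\to T$, and adjust $t$.

By Lemma \ref{order} and its proof,
\begin{equation}\label{orders}
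t\to t_0,\qquad t^2S\asymp\nu,\qquad n\rho_n^2\asymp tS,\qquad S\le C(n/\nu)^{1/(2d)}=o(\bar D),
\end{equation}
with constants that do not depend on $T$. The last relation uses
$S^{-2d}\asymp\rho_n^2\ge2\sigma^2\nu/n$ and $d>1/2$. Write $a_B\in\cW_T$ and $F_B\in\cH_T$ for the
restrictions of $a$ and $F$ to the block $B$, and put
\[
\phi^+(\lambda)=\frac{\nu+t^2\sum_B\Gamma_t(\lambda;a_B)}{t\lambda},\qquad
b_n=\frac{n\rho_n^2}{\sigma^2}.
\]

\begin{lemma}\label{blocks}
Let $\delta\in(0,1/2)$, and let $\cI$ be a sufficiently large compact subinterval of
$\{\lambda>0:\lambda t_0<1/2\}$. In every blocking of sufficiently large length $T$, the following
hold for large $n$.
\begin{itemize}
\item[(i)] $b_n\le\min_{\cI}\phi^+\le(1+\delta)b_n$.
\item[(ii)] There are a finite set $\cA\subset\cH_T^\circ$, not depending on $n$, and symmetric
priors $\pi_B$ on $\cA$ such that, with the weights $a_B$,
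\[
t^2\sum_B\Delta_t(\pi_B)\le(1-\delta)\nu,\qquad t\sum_Be(\pi_B)\ge(1-2\delta)b_n.
\]
\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{blocks}.}
For a finite symmetric set $\cA\subset\cH_T^\circ$ containing zero, define $\phi^-$ like $\phi^+$,
with each supremum restricted to symmetric priors on $\cA$. Concatenation and Fact 1 give
$\phi^-\le\phi\le\phi^+$.

Fix a small $\delta'$. By Fact 4 with a large $\ell$ and by (\ref{orders}), there is a prior which,
used on every block, has
\[
t\sum_Be\ge2b_n/\delta',\qquad t^2\sum_B\Delta_t\le C\nu.
\]
Here $\ell$ and $C$ do not depend on $T\ge\ell$. Include its atoms in $\cA$. Then
$\phi^-(\lambda)\ge2b_n$ in each of three cases:
\begin{itemize}
\item $\lambda$ is small, because $\phi^-\ge\nu/(t\lambda)$ and $\nu/t\asymp b_n$;
\item $\lambda$ is large, because $\phi^-\ge2b_n/\delta'-C\nu/(t\lambda)$;
\item $t_0=1$ and $\lambda\ge1/2+\delta'$, because $\phi^-\ge\{1-1/(2t\lambda)\}2b_n/\delta'$ by
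(\ref{info}).
\end{itemize}
Let $\cI$ contain all the remaining $\lambda$, except those within $\delta'$ of $1/2$ when $t_0=1$. On
that gap, $\phi$ and $\phi^-$ are at least $1-4\delta'$ times their values at $1/2-\delta'\in\cI$,
since their numerators are nondecreasing.

By Lemma \ref{prior} and (\ref{orders}), for large $T$ we can enlarge $\cA$ so that
$\phi^+\le(1+\delta')\phi^-$ on $\cI$. For small $\delta'$, these bounds and (\ref{dual}) give (i) and
$\inf_{\lambda>0}\phi^-\ge(1-\delta)b_n$.

By Lagrange duality, $\inf\phi^-$ is the maximum of $t\sum e(\pi_B)$ over symmetric priors on $\cA$
with $t^2\sum\Delta_t(\pi_B)\le\nu$. Mix each maximizing $\pi_B$ with the point mass at zero, giving
the latter weight $\delta$. This proves (ii). $\Box$

\bigskip
We return to the regression model and fix $j$. Let $P_k$ be the probability that $X_j$ falls in bin
$k$, and let $\mu_k$ and $v_k$ be the means of $Y$ and $V$ given this event. Put
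\[
\omega_j=\max_k\max(|\mu_k|,\,|v_k-EV|).
\]
The bins containing $X_{1j},\dots,X_{nj}$ are called the \emph{labels}, and $E_*$ denotes expectation
given the labels. The labels are \emph{regular} if every bin count lies between $(1-\eta)nP_k$ and
$(1+\eta)nP_k$. Given the labels, the responses are independent, and the outcome of Step 1 is fixed.

Let $\mathcal E$ be the event that the labels are regular, that in every bin the sample means of $Y$
and $V$ are within $\eta/4$ of $\mu_k$ and $v_k$, and that $|\hat\sigma^2-EV|\le\eta/4$.

\begin{lemma}\label{good}
Under Conditions B and C, the following hold uniformly in $j$ for large $n$.
\begin{itemize}
\item[(i)] $P(\mathcal E^c)\le\exp(-c\nu/\eta)$, and $\hat\sigma^2=\sigma^2+o(1)$ on $\mathcal E$.
\item[(ii)] On $\mathcal E$, $X_j$ is flagged if $\omega_j>2\eta$ and is not flagged if
$\omega_j\le\eta/2$.
\item[(iii)] If $\omega_j\le2\eta$, the variance of $Y$ given any bin is $\sigma^2+o(1)$.
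\end{itemize}
\end{lemma}

{\it Proof of Lemma \ref{good}.}
Given a bin, $Y$ has a bounded exponential moment, and $V$ has bounded variance and range $1/\eta$.
Bernstein's inequality gives
\[
P(\mathcal E^c)\le C\bar D\exp(-c\eta^2n/\bar D)\le Cn\exp(-c\nu/\eta).
\]
Since $\nu\ge\log n$, the first claim follows. The conditional mean of $Y^2-V$ given any bin is $o(1)$
by Condition C. This gives the rest of (i), and (iii). Part (ii) is the triangle inequality. $\Box$

\begin{lemma}\label{conc}
Assume Conditions B and C, and let $\omega_j\le2\eta$. Take candidates with a fixed rule, and let
$U^\circ$ be the utility (\ref{U}) computed without clipping. Suppose that
$\tau^2D+\nu\le C\tau n\|f_j\|^2$ and that, for all regular labels,
\begin{equation}\label{mean}
E_*U^\circ\ge\sigma^2\nu+c\tau n\|f_j\|^2.
\end{equation}
Then $P(j\notin\Mh_\nu)\le\exp(-c'\nu)$ for some $c'>0$ and all large $n$.
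\end{lemma}

{\it Proof of Lemma \ref{conc}.}
On $\mathcal E$, all cell means are at most $3\eta$ in absolute value. The predictors are Lipschitz
and $D/n\le\eta^3$, so the forecasts are $O(\eta)$. Thus $U_j=U^\circ$ on $\mathcal E$.

Condition on regular labels. In block $B$, write the vector $(\sqrt{n/D}\,\bar Y_i)_i$ as its mean
$\vartheta_B$ plus a centered part $\xi_B$. By Jensen's inequality,
$\sum_B|\vartheta_B|^2\le Cn\|f_j\|^2$. The contribution of the block to $U^\circ$ differs from its
value at $\xi_B=0$ by at most
\begin{equation}\label{envelope}
C\tau\{(1+|\vartheta_B|)|\xi_B|+|\xi_B|^2\}.
\end{equation}
By Bernstein's inequality, each coordinate of $\xi_B$ exceeds $x$ in absolute value with probability
at most $2\exp\{-c\min(x^2,x\sqrt{n/D})\}$.

Replace by zero the coordinates that exceed $\sqrt{n/D}$ in absolute value, and call the resulting
utility $U'$. Then $U'=U^\circ$ on $\mathcal E$, and
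\[
|E_*U'-E_*U^\circ|\le Cn\exp(-cn/D)=o(1).
\]
The truncated coordinates are sub-Gaussian with bounded norm. By (\ref{envelope}), each block
contribution is a constant, plus a sub-Gaussian term of norm $O(\tau(1+|\vartheta_B|))$, plus a
sub-exponential term of norm $O(\tau)$. The blocks are independent, so for small $s>0$,
\[
\log E_*\exp\{-s(U'-E_*U')\}\le Cs^2\tau^2(D+n\|f_j\|^2)\le Cs^2\tau n\|f_j\|^2.
\]
Markov's inequality with a small fixed $s$, together with (\ref{mean}) and Lemma \ref{good}(i), gives
the result. $\Box$

\bigskip
{\it Proof of Theorem \ref{sure}.}
We show that $P(j\notin\Mh_\nu)\le\exp(-c\nu)$ for all $j\in\Ms$ and large $n$. Otherwise there are a
subsequence and indices $j=j_n\in\Ms$ with $\nu^{-1}\log P(j\notin\Mh_\nu)\to0$. It is enough to
prove an exponential bound along a further subsequence. By Lemma \ref{good} we may assume that
$\omega_j\le2\eta$. We may also assume that $\nu/A_n$ has a limit in $[0,\infty]$. Write $f=f_j$ and
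$g=g_j$. Every fixed rule is eventually in the list, so we only need one that satisfies the hypotheses
of Lemma \ref{conc}.

\medskip
\emph{Case 1: $\nu/A_n\to\infty$.}
Take $\tau=1$, and let $D$ be the least power of two with $KD^{-d}\le\rho_n$. Then
$D\le C(n/\nu)^{1/(2d)}$, which is both $o(\nu)$ and $o(\bar D)$. Take $M_0=1$, and assign to each
integer in $[0,2K_2]$ the predictor $u_1=0$, $u_i=z_{i-1}$ with $M$ cells. Let $y_i=E_*\bar Y_i$, with
$y_0=0$ in each block. For regular labels,
\[
E_*U^\circ\ge\tfrac12\sum_{\text{cells}}N_i\{y_i^2-(y_i-y_{i-1})^2\}-CMD.
\]
Each $y_i$ lies in the range of $f$ on its cell. Put $h_B=K^2D^{-2d}+D\int_Bf^2$, so that
$\sum_Bh_B/D\le C\|f\|^2$. Rescale the block to $[0,1]$ and apply (\ref{equi}). This shows that
$f^2\le Ch_B$ on $B$, and that the squared oscillation of $f$ on two adjacent cells is at most
$Ch_B/M$. Hence
\[
E_*U^\circ\ge\tfrac12(1-\eta-CM^{-1/2})\,n\|f\|^2-CMD.
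\]
Since $n\|f\|^2\ge2(1+\epsilon)\sigma^2\nu$, (\ref{mean}) holds for a large fixed $M$.

\medskip
\emph{Case 2: $\nu/A_n$ has a finite limit.}
Apply Lemma \ref{blocks}(i) with $\delta<\epsilon/2$, and pass to a subsequence on which the minimizer
converges. By Lemma \ref{pred}(ii), we obtain a blocking and a fixed $\lambda$ with
\begin{equation}\label{lam}
\sigma^2\Bigl\{\nu+t^2\sum_B\Gamma_t(\lambda;a_B)\Bigr\}\le(1+\epsilon/2)\lambda tn\rho_n^2
\le\frac{1+\epsilon/2}{1+\epsilon}\,\lambda tn\|f\|^2.
\end{equation}
Use the number $D$ of this blocking. Since $t\ge cn^{-1/(4d+1)}$, the grid contains $\tau\sim t$. By
(\ref{orders}), $D=o(\bar D)$ and $\tau^2D+\nu\le C\tau n\|f\|^2$.

We now construct the rule. Fix a new, small $\delta$, and put $c_0=1/(\sigma\sqrt T)$. For each
$a\in\cW_T$, Lemma \ref{pred}(i) supplies a predictor $u^a$ and a tolerance $\zeta$. By Fact 2 and
Lemma \ref{pred}(ii), $a$ has an open neighborhood $O_a$ such that, for all $a'\in O_a$, all
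$F\in\cH_T$ and all $t$ near $t_0$:
\begin{itemize}
\item the cell weights, the cell means of $F$ and the laws $N(0,1/a'_i)$ computed from $a'$ meet the
tolerance $\zeta/2$;
\item the right side of (\ref{gain}) is at least
$(\lambda-2\delta)\|F\|_{a'}^2-\Gamma_t(\lambda;a')-2\delta$.
\end{itemize}
Take a finite subcover of $\cW_T$.

For $h\in\mathbb Z^{M_0}$, let $\cW(h)$ be the set of weights whose average on the $l$th of $M_0$
equal parts is within $2/M_0$ of $h_l/M_0$, for every $l$. Finitely many of these sets are nonempty,
and each has diameter at most $CT/M_0$. By Lebesgue's number lemma, for a large $M_0$ each nonempty
$\cW(h)$ lies in some member $O_a$ of the subcover. Assign to $h$ the predictor
$z\mapsto u^a(c_0z)/c_0$. This defines a fixed rule.

Let the labels be regular and $n$ large. If Step 1 produces $h$ in block $B$, then $a_B\in\cW(h)$. The
block therefore uses a predictor $u=u^a$ with $a_B\in O_a$. Put
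\[
z_i=\sqrt{n/S}\,\bar Y_i/\sigma,\qquad\hat a_i=N_iS/n.
\]
The contribution of the block to $U^\circ$ is exactly
\[
\sigma^2\sum_i\hat a_i\{\tau u_i(z)z_i-\tau^2u_i(z)^2/2\}.
\]

We check the hypotheses of Lemma \ref{pred}(i). Regularity gives $\hat a_i=\{1+O(\eta)\}(a_B)_i$. By
(\ref{scale}), $E_*z_i=\sqrt t\,\theta_i$, where $\theta_i$ differs from the $a_B$-weighted cell mean
of $F_B$ by $O(\eta)\sup|F_B|$. This is $o(1)(1+\|F_B\|_a)$ by (\ref{equi}). The variable
$z_i-E_*z_i$ is a normalized sum of a diverging number of independent terms with bounded third
moments. By Lemma \ref{good}(iii), its variance is $\{1+o(1)\}/(a_B)_i$. Lyapunov's theorem and the
convergence of second moments give a coupling with $N(0,1/(a_B)_i)$ at $L_2$ distance $o(1)$, uniformly
over blocks and regular labels.

Thus (\ref{gain}) applies in every block. Summing, and using
$\sigma^2t\sum_B\|F_B\|_{a_B}^2=n\|f\|^2$, we obtain
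\[
E_*U^\circ\ge(\lambda-2\delta)tn\|f\|^2-\sigma^2t^2\sum_B\Gamma_t(\lambda;a_B)-2\delta\sigma^2t^2D.
\]
For small $\delta$, this and (\ref{lam}) give (\ref{mean}). A union bound over $\Ms$ completes the
proof. $\Box$

\bigskip
{\it Proof of Theorem \ref{size}.}
We first bound the number of covariates with a visible effect, as in Theorem 2 of Fan, Feng and Song
(2011). For a square integrable $\xi$, let $h_j$ be the centered conditional mean of $\xi$ given the
bin of $X_j$. Then
\[
\sum_jEh_j^2=E\Bigl\{(\xi-E\xi)\sum_jh_j\Bigr\}
\le\Bigl\{\var(\xi)\,\Lambda_n\sum_jEh_j^2\Bigr\}^{1/2}.
\]
Taking $\xi=Y$ and $\xi=V$, we see that the numbers
\[
\beta_j=\sum_kP_k\{\mu_k^2+(v_k-EV)^2\}
\]
sum to at most $C\Lambda_n$. Put $s=\delta/3$ and $\mathcal B=\{j:\beta_j>s^2\sigma^2\nu/n\}$. This
set has the stated size, and $\beta_j=0$ when $X_j$ is independent of $Y$.

Let $j\notin\mathcal B$. Then $\omega_j^2\le\bar D\beta_j/K_1\le C\eta^3$, so $X_j$ is not flagged on
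$\mathcal E$. By Condition C and Lemma \ref{good}(iii), there is $\bar\sigma^2=\sigma^2+o(1)$ such
that, in every bin,
\[
E[\exp\{x(Y-\mu_k)\}\,|\,\text{bin }k]\le\exp(x^2\bar\sigma^2/2),\qquad|x|\le2\sqrt\eta/\sigma^2.
\]
Fix a candidate and regular labels. Put $\kappa=(1-s)/\bar\sigma^2$, $y_i=E_*\bar Y_i$ and
\[
\log L=\sum_{\text{cells}}N_i\bigl\{\kappa\hat f_{(i)}(\bar Y_i-y_i)
-\kappa^2\bar\sigma^2\hat f_{(i)}^2/2\bigr\}.
\]
Each forecast is bounded by $\sqrt\eta$ and depends only on responses in cells to its left. Taking
conditional expectations from right to left gives $E_*L\le1$. Moreover,
\[
\kappa U_j=\log L+\kappa\sum N_i\bigl(\hat f_{(i)}y_i-s\hat f_{(i)}^2/2\bigr)
\le\log L+\frac{\kappa}{2s}\sum N_iy_i^2\le\log L+\kappa s\sigma^2\nu,
\]
because $\sum N_iy_i^2\le2n\beta_j$.

On $\mathcal E$, the inequality $U_j\ge\hat\sigma^2\nu$ therefore forces
$\log L\ge\{(1-s)^2-o(1)\}\nu\ge(1-2s)\nu$. Markov's inequality and a union bound over the candidates
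give
\[
P(j\in\Mh_\nu)\le C(\log n)^4\exp\{-(1-2s)\nu\}+P(\mathcal E^c)\le\exp\{-(1-\delta)\nu\}.
\]
The last assertion is Markov's inequality for $|\Mh_\nu\setminus\mathcal B|$. $\Box$

\bigskip
{\it Proof of Theorem \ref{lower}.}
Replace $\Mh$ by the empty set whenever $|\Mh|>p\exp(-\nu)$. Let $P_0$ be the law of the data when
$Y=\varepsilon$. Then $\sum_jP_0(j\in\Mh)\le p\exp(-\nu)$, so some $j$ has
$P_0(j\in\Mh)\le\exp(-\nu)$. Fix this $j$. Let $\mathbb Q$ be a mixture of models
$Y=f(X_j)+\varepsilon$, with likelihood ratio $L$ relative to $P_0$. For every $s>0$,
\begin{equation}\label{NP}
\mathbb Q(j\in\Mh)\le\exp(-s\nu)+\mathbb Q\{\log L>(1-s)\nu\}.
\end{equation}
It suffices to find the required functions along a further subsequence of any given subsequence. We
may therefore assume that $\nu/A_n$ has a limit.

If the limit is infinite, let $f$ be the centered linear function with
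$\int f^2g=(1-\epsilon)\rho_n^2$ and positive slope. Since $\rho_n\to0$, it belongs to $\mathcal F$
for large $n$. By Lemma \ref{order}, $\log L=\{1-\epsilon+o_P(1)\}\nu$, and (\ref{NP}) gives the
result.

If the limit is finite, use Lemma \ref{blocks}(ii) with $\delta=\epsilon/3$. Draw the $F_B$
independently from the $\pi_B$, concatenate them, and define $f$ by (\ref{scale}). Then
$f\in\mathcal F$ and $\sup|f|=O(S^{-d})$. By the law of large numbers,
\begin{equation}\label{energy}
\int f^2g\ge\{1-2\delta-o_P(1)\}\rho_n^2.
\end{equation}

Given the covariates, $L$ is a product of block likelihood ratios, which are independent under
$\mathbb Q$. Each has the form in Lemma \ref{gram}, where $H$ is the Gram matrix of $\cA$ for the
measure that puts mass $S/n$ at each rescaled design point of the block. Since $n/S\gg\log n$,
Bernstein's inequality shows that, with probability tending to one, all these matrices are within
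$o(1)$ of the Gram matrices in $L_2(a_B)$. On this event, Lemma \ref{gram} bounds the conditional mean
of $\log L$ under $\mathbb Q$ by
\[
t^2\sum_B\Delta_t(\pi_B)+o(t^2D)\le\{1-\delta+o(1)\}\nu,
\]
and its conditional variance by $Ct^2D=O(\nu)$. Chebyshev's inequality and (\ref{NP}) give
$\mathbb Q(j\in\Mh)\to0$.

It remains to center $f$. The mean $\bar f=\int fg$ is a sum of $D$ independent symmetric terms of
size $O(S^{-d-1})$, so $nE\bar f^2=O(t)$. Since $n\rho_n^2\asymp tS$ and $S\to\infty$, (\ref{energy})
also holds for $f-\bar f\in\mathcal F$. Let $\mathbb Q'$ be the mixture for $f-\bar f$. By joint
convexity of the divergence, $\KL(\mathbb Q',\mathbb Q)\le nE\bar f^2/(2\sigma^2)=O(1)$. The
inequality
\[
\mathbb Q'(A)\log\{1/\mathbb Q(A)\}\le\KL(\mathbb Q',\mathbb Q)+\log2
\]
gives $\mathbb Q'(j\in\Mh)\to0$. Hence some realization of $f-\bar f$ has all the stated properties.
$\Box$

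\bigskip
{\it Proof of Proposition \ref{eval}.}
The map $F\mapsto\ell^dF(\cdot/\ell)$ sends $\cH_T$ onto $\cH_{\ell T}$ and multiplies unweighted
inner products by $\ell^{2d+1}$. This has two consequences. First, $G_0(\lambda)=\gamma_d\lambda^q$,
where $0<\gamma_d<\infty$ by Facts 3 and 4. Second, the value of $\Gamma_t$ for a constant weight $c$
on $[0,T]$ equals its value for the unit weight on $[0,c^{1/(2d+1)}T]$.

The third line of the proposition is in Lemma \ref{order}. For the other two, consider any blocking.
The step function formed by the block averages of $g_n$ converges to $g$ in $L_1$, and so does $g_n$.
Hence all but $o(D)$ of the weights $a_B$ are within $o(1)$ of a constant. By Lemma \ref{pred}(ii),
uniformly on $\cI$,
\[
\frac1S\sum_B\Gamma_t(\lambda;a_B)\to\int_0^1\frac1T\,\Gamma_{t_0}(\lambda;g(x)\mathbf 1_{[0,T]})\,dx.
\]
As $T\to\infty$, the right side tends to $JG_{t_0}(\lambda)$, uniformly on $\cI$ by convexity. In
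Lemma \ref{blocks}(i), take $\delta$ small, then $\cI$ large, then $T$ large. Every subsequence
contains a blocking, so
\[
\frac{n\rho_n^2}{\sigma^2}\sim\inf_{\lambda>0,\ \lambda t_0<1/2}
\frac{\nu+JA_nt^qG_{t_0}(\lambda)}{t\lambda},\qquad t=t_n'.
\]
For $t_0=1$ this is the second line. For $t_0=0$ it equals $\inf_{x>0}(\nu+JA_n\gamma_dx^q)/x$, which
is the first line.

Now let $d$ be an integer, and define $\Omega$ by $\Omega^{2d+1}=\pi(2d+1)(4d+1)/(4d)$. Let $w$ have
Fourier transform $\hat w(\omega)=2\{1-(\omega/\Omega)^{2d}\}_+$. Direct integration gives
\[
\frac1\pi\int_0^\Omega\omega^{2d}\hat w(\omega)\,d\omega=1,\qquad
\Omega^{-2d}+\tfrac14\|w\|_2^2=w(0)-\tfrac14\|w\|_2^2=\bar\gamma_d.
\]
Extend $F\in\cH_T^\circ$ by zero. Since $|F^{(d)}|\le1$ and $1-\hat w/2\le(\omega/\Omega)^{2d}$,
Plancherel's identity gives
\[
\|F\|_2^2-\tfrac12\langle F,w*F\rangle\le T\Omega^{-2d}.
\]
Also $\Delta_0(\pi)\ge\frac12E_\pi\langle F,w*F\rangle-\frac14T\|w\|_2^2$ for the unit weight. Thus
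$e-\Delta_0\le T\bar\gamma_d$ for all priors on $\cH_T^\circ$, and Lemma \ref{prior} yields
$\gamma_d\le\bar\gamma_d$.

For the other bound, use the Euler spline
\[
\varphi(x)=\frac4\pi\sum_{k\text{ odd}}k^{-d-1}\sin(kx-d\pi/2),
\]
whose $d$th derivative is the sign of $\sin x$. Let $F(x)=\omega^{-d}\varphi(\omega x+\theta)$. Here
$\theta$ is uniform on $[0,2\pi]$, and $\omega$ is independent of $\theta$ with density
$\omega^{2d}\hat w(\omega)/\pi$ on $(0,\Omega)$. This process is stationary, has paths in $\cH_T$, and
has covariance
\[
\frac8{\pi^2}\sum_{k\text{ odd}}k^{-2d-2}w(kx).
\]
Put $\kappa=(8/\pi^2)\sum_{k\text{ odd}}k^{-2d-2}\ge8/\pi^2$. Then $e=T\kappa w(0)$ and
$\Delta_0\le T\kappa^2\|w\|_2^2/4$. Hence $\gamma_d\kappa^q=G_0(\kappa)\ge\kappa^2\bar\gamma_d$, and
$2-q=1/(2d+1)$. $\Box$

\bigskip
{\it Proof of Proposition \ref{rough}.}
Take $t\sim(\nu/A_n)^{3/5}$, so that $t^2S\sim\nu$. For a fixed $g$, Proposition \ref{eval} gives
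\[
\limsup_n\frac{n\rho_n^2(\nu,g)}{\sigma^2tS}\le\frac52\Bigl(\frac{2\bar\gamma_1}3\Bigr)^{3/5}<1.413.
\]

Let $\ell=16^{1/5}$ and $T=N\ell$. Choose a parity uniformly at random. At each point $k\ell$,
$0<k<N$, of that parity, place a tent of height $\ell$ and half-width $\ell$, with independent
symmetric signs. The resulting function is 1-Lipschitz and vanishes at $0$ and $T$. Its values at the
interior lattice points are uncorrelated and have variance $\ell^2/2$.

Let $a$ be a positive, bounded, $\ell$-periodic weight with average one. As its mass concentrates at
the lattice points,
\[
\frac eT\to\Bigl(1-\frac1N\Bigr)\frac{\ell^2}2=\Bigl(1-\frac1N\Bigr)2^{3/5},\qquad
\frac{\Delta_0}T\to\Bigl(1-\frac1N\Bigr)\frac{\ell^5}{16}<1.
\]
Fix $N$ and a weight $a$ taking two positive values such that $e/T>1.515$ and $\Delta_0/T<1$. Adjust
$t$ so that $S$ is a multiple of $T$, and put $g_n(x)=a(Sx)$. Concatenate independent copies of the
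prior. By Lemma \ref{gram}, the divergence is at most $\nu$ for large $n$. Hence
$n\rho_n^2(\nu,g_n)/\sigma^2\ge1.515\,tS$, and $1.515/1.413>1.07$. $\Box$

\section*{References}
\begin{description}
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse
additive models. {\it Electron. J. Statist.} {\bf 11}, 2321--2357.
\item Chang, J., Tang, C. Y. and Wu, Y. (2016). Local independence feature screening for
nonparametric and semiparametric models by marginal empirical likelihood. {\it Ann. Statist.}
{\bf 44}, 515--539.
\item Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection
in the context of high dimensionality. {\it Ann. Statist.} {\bf 40}, 2667--2696.
\item Dawid, A. P. (1984). Statistical theory: the prequential approach. {\it J. Roy. Statist. Soc.
Ser. A} {\bf 147}, 278--292.
\item Duncan, T. E. (1970). On the calculation of mutual information. {\it SIAM J. Appl. Math.}
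{\bf 19}, 215--220.
\item Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. {\it Theory
Probab. Appl.} {\bf 35}, 667--679.
\item Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse
ultra-high-dimensional additive models. {\it J. Amer. Statist. Assoc.} {\bf 106}, 544--557.
arXiv:0912.2695.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space.
{\it J. Roy. Statist. Soc. Ser. B} {\bf 70}, 849--911.
\item Fan, J., Ma, Y. and Dai, W. (2014). Nonparametric independence screening in sparse
ultra-high-dimensional varying coefficient models. {\it J. Amer. Statist. Assoc.} {\bf 109},
1270--1284.
\item Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with
NP-dimensionality. {\it Ann. Statist.} {\bf 38}, 3567--3604.
\item Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. {\it J. Roy. Statist. Soc.
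Ser. B} {\bf 86}, 1091--1128.
\item Han, X. (2019). Nonparametric screening under conditional strictly convex loss for ultrahigh
dimensional sparse data. {\it Ann. Statist.} {\bf 47}, 1995--2022. arXiv:1912.01157.
\item Ingster, Yu. I. and Lepski, O. (2003). Multichannel nonparametric signal detection. {\it Math.
Methods Statist.} {\bf 12}, 247--275.
\item Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse
regression. {\it J. Math. Sci.} {\bf 199}, 184--201.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing under
Gaussian Models}. Springer, New York.
\item Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models.
arXiv:2304.09398.
\item Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing
in sup-norm and at a fixed point. {\it Probab. Theory Related Fields} {\bf 117}, 17--48.
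\item Rissanen, J. (1986). A predictive least-squares principle. {\it IMA J. Math. Control Inform.}
{\bf 3}, 211--222.
\end{description}

\end{document}
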